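# Which Kernels Can Be Summed in Linear Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a kernel density estimate at each of $N$ data points is a basic pairwise computation. The known $O(N)$ bounds for doing so to relative error with cover trees hide constants that depend on the expansion constant and the diameter of the data. We ask which kernels allow linear time when only the intrinsic dimension $D$ is bounded, and answer the question for algorithms that access the data through distances. We give a formula for the deterministic cost of a general monotone kernel, tight up to a factor $\log^3N$ and a change of error tolerance, and identify exactly the kernels that take linear time in every dimension. The Gaussian is one of them. In contrast, a kernel that vanishes to order $p$ at the edge of its support takes $\Theta(N+N^{2-p/D})$ time. With randomization, the worst case over all kernels is $\Theta(N\log N/\log\log N)$.

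## 1 Introduction

Given a *query* set $\mathcal Q$ and a *reference* set $\mathcal R$ of $N$ points each in a metric space, kernel summation asks for
$$f(q)=\sum_{r\in\mathcal R}K(d(q,r))\qquad\text{for all }q\in\mathcal Q .$$
An algorithm has *relative error* $\epsilon$ if its outputs satisfy $|\hat f(q)-f(q)|\le\epsilon f(q)$. Except in Section 4.3 we treat the *monochromatic* case $\mathcal Q=\mathcal R$, with the term $r=q$ included.

One might expect compactly supported kernels to be the easiest, since distant points can be discarded without error. We find that they can be polynomially harder than kernels with infinite tails.

**Dual-Tree Algorithms.** Gray & Moore [3] and Lee & Gray [4] guarantee relative error by pruning pairs of tree nodes against a lower bound on $f$. Ram, Lee, March & Gray [1] gave $O(N)$ runtime bounds using cover trees [2]. They assume bounded expansion constants and a bounded degree of bichromaticity, and reduce relative error to absolute error $\epsilon K(d^{max})$, where $d^{max}$ bounds all distances. The hidden constant thus grows with the diameter, and it is infinite once the diameter exceeds the support of $K$. Moreover, one outlier can raise the expansion constant to order $N$. Curtin et al. [5] refined the analysis while keeping the expansion constant and a reduction to absolute error. Elkin & Kurlin [6] found gaps in the counting arguments of [1, 2], so we prove the tree lemmas we need.

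**Well-Separated Pairs and Smooth Kernels.** If small relative changes in distance cause small relative changes in $K$, a well-separated pair decomposition solves the problem. These decompositions are due to Callahan & Kosaraju [7], and Har-Peled & Mendel [8] constructed linear-size ones in doubling metrics. Backurs et al. [9] exploit a similar condition on $K$ in high dimension. Alman et al. [10] show, under the strong exponential time hypothesis, that such a condition essentially governs fast sparsification of high-dimensional kernel graphs. This is the closest earlier classification of kernels that we know. Its condition fails for the Gaussian and for all compactly supported kernels alike.

**Sampling.** Monte Carlo pruning was used for dual-tree Gaussian summation in [11]. All-distances sketches [12] estimate sums of arbitrary nonincreasing kernels from logarithmically many samples per point.

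**Our Contribution.** We make no assumption on expansion, diameter, bandwidth or tree balance. We give one dual-tree algorithm and show that it is nearly optimal for every kernel (Theorems 3.2 and 4.1). We also obtain the following sharp results.

- **Linear-time kernels:** An explicit condition on $K$ separates two cases. Either $K$ takes $O(N)$ deterministic time in every dimension, or its exponent tends to $2$ as $D$ grows.
- **Compact support:** Vanishing to order $p$ costs $\Theta(N+N^{2-p/D})$. For $D=3$, the Epanechnikov, biweight and triweight kernels cost $\Theta(N^{5/3})$, $\Theta(N^{4/3})$ and $\Theta(N)$.
- **Bichromatic sums:** For small error, the deterministic cost is either $\Theta(N)$ or $\Theta(N^2)$. Bounding the degree of bichromaticity does not change which.
- **Randomization:** Every kernel takes $O(N\log N/\log\log N)$ time, and one fixed continuous kernel requires this much.

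The lower bounds are unconditional. They apply to algorithms that, like those of [1, 5], use only distances and are correct on general metrics. They do not apply to methods that use coordinates, such as series expansions.

**Outline.** Section 2 develops the tree lemmas. Section 3 states and analyzes the algorithm. Section 4 proves the lower bound and classifies kernels, and Section 5 treats randomized algorithms.

## 2 Cover Trees

**Intrinsic dimension.** We measure dimension by packing.

**Definition 2.1.** *A finite metric space is **$(A,D)$-packed** if, for all $\rho\ge\sigma>0$, every subset with diameter at most $\rho$ and pairwise distances greater than $\sigma$ has at most $A(\rho/\sigma)^D$ points.*

Every finite subset of $\mathbb R^D$ is $(3^D,D)$-packed. A bounded doubling or expansion constant also gives bounded $A$ and $D$. We fix real numbers $A\ge8$ and $D\ge1$, and take worst cases over $(A,D)$-packed inputs. Hidden constants may depend on $A$, $D$ and the error tolerance.

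As in [1], cover trees are supplied with the input and their construction is not counted. Distances, kernel values, arithmetic, logarithms and floors have unit cost. A bandwidth is handled by taking it as the unit of length, which affects none of the lemmas below.

**Representation.** A cover tree consists of nested sets $C_i\subseteq C_{i-1}$, growing from a single point to the whole dataset. Points of $C_i$ are more than $2^i$ apart (*separation*), and each point of $C_{i-1}$ has a parent in $C_i$ within distance $2^i$ (*covering*). Contracting non-branching chains leaves fewer than $2N$ nodes.

We identify a node $x$ with the set of points below it and write $\bar x$ for its own point. If $x$ branches from $C_i$ into $C_{i-1}$, its *radius* is $\rho_x=2^{i+1}$. Leaves have radius $0$. A child $x'$ of $x$ satisfies $d(\bar x,\bar x')\le\rho_x/2$ and $\rho_{x'}\le\rho_x/2$, so all of $x$ lies within $\rho_x$ of $\bar x$.

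**Structural properties.** A node is *$\sigma$-coarse* if it is the root or its parent has radius at least $\sigma$.

**Lemma 2.1.** *(Packing bound) A ball of radius $\rho$ contains $O((1+\rho/\sigma)^D)$ nodes that are $\sigma$-coarse. In particular, every node has $O(1)$ children.*

*Proof.* If one such node properly contains another, its radius is at least $\sigma$, so all its children are also such nodes. Their number is therefore at most twice the number of minimal ones. The minimal ones are disjoint, and their points $\bar x$ lie in a common $C_i$ with $2^i\ge\sigma/4$. Apply separation and Definition 2.1. $\square$

For a query node $x$ and a reference node $y$, put
$$d^\pm(x,y)=d(\bar x,\bar y)\pm(\rho_x+\rho_y).$$
All distances between $x$ and $y$ lie in $[d^-,d^+]$. The *size* of the pair is $\max(\rho_x,\rho_y)$. To *split* a pair of positive size, replace its node of larger radius ($x$ in a tie) by each of that node's children. The new intervals $[d^-,d^+]$ lie inside the old one.

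All our pairs arise from the pair of roots by repeated splitting. Sizes never increase, so induction gives the following invariant: *in a pair of size $\sigma>0$, and in the pairs produced by splitting it, both nodes are $\sigma$-coarse.* The next lemma is the construction of [7, 8] for cover trees.

**Lemma 2.2.** *(Pair bound) Fix $\gamma\in(0,1)$. Splitting until every pair satisfies $\rho_x+\rho_y\le\gamma\,d(\bar x,\bar y)$ takes $O(N)$ time, and the final pairs partition $\mathcal Q\times\mathcal R$.*

*Proof.* Splitting preserves the partition. Charge each split to the node replaced, and let $\sigma$ be its radius. Its partner is $\sigma$-coarse and lies within distance $2\sigma/\gamma+\sigma$ of that node's own point. By Lemma 2.1, each node is charged $O(1)$ times. $\square$

For $\mathcal Q=\mathcal R$ and $\gamma=1/16$, we call the final pairs *blocks*. Apart from the diagonal blocks $(\{q\},\{q\})$, each block has $d^->0$. Its *scale* is the largest power of two not exceeding $d^-$.

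**Lemma 2.3.** *(Overlap bound) A block $(a,b)$ of scale $s$ satisfies $s\le d^-\le d^+\le2d^-<4s$ and $\rho_a,\rho_b\le s/4$. Each point belongs to $O(1)$ blocks of any one scale.*

*Proof.* The inequalities follow from $\rho_a+\rho_b\le d^-/15$ and $d^-<2s$. The block was produced by splitting a pair $(x,y)$ of some size $\sigma$ with $d(\bar x,\bar y)<32\sigma$. Hence $s\le d(\bar a,\bar b)<33\sigma$, and both nodes are $(s/33)$-coarse. Both lie within $4s$ of any point of $a\cup b$, so Lemma 2.1 applies. $\square$

## 3 Runtime Analysis of Deterministic Kernel Summation

A *kernel* is a nonincreasing function $K:[0,\infty)\to[0,1]$ that is continuous at $0$, has $K(0)=1$, and tends to $0$ at infinity. No other regularity is assumed.

**Definition 3.1.** *Fix $\epsilon\in(0,1)$. Let $\lambda=\sqrt{1+\epsilon/3}$, $k_j=\lambda^{-j}$ and $J=\lceil\log_\lambda(3N/\epsilon)\rceil$. For $j\ge1$, put*
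$$t_j=\sup\{t:K(t)\ge k_j\},\qquad \delta_j=\min\Big\{\frac12,\ \frac{t_{j+1}}{t_j}-1\Big\},\qquad \theta_j=\frac{k_jt_j^D}{\sum_{i=1}^jk_it_i^D}.$$
*With the convention $1/0=\infty$, the **cost of level $j$** is*
$$\Phi_j=\min\{\theta_jN,\ \theta_j\delta_j^{-D},\ k_j\delta_j^{-2D}\}.$$

Here $\delta_j$ is the relative precision in distance needed to tell level $j$ from the next. The ratio $\theta_j$ measures the share of level $j$ in the sum over evenly spread points within distance $t_j$. Since $\sum_{i\ge1}k_i=1/(\lambda-1)$, we have $(\lambda-1)k_j\le\theta_j\le1$.

The *level* of a number $w\in(0,1]$ is the least $j\ge1$ with $k_j\le w$, so that $w\le\lambda k_j$. If $K(u)$ has level $j$, then
$$K(u)>\lambda^2K(v)\quad\Longrightarrow\quad u\le t_j\le t_{j+1}\le v,\tag{1}$$
because $K(u)\ge k_j$ and $K(v)<k_{j+1}$.

---

**Algorithm 1** RelativeKernelSum

1. Compute the blocks.
2. For each point $q$, let $g(q)=\sum|b|\,K(d^+(a,b))$, summed over blocks with $q\in a$. For each node $x$, let $g(x)=\min_{q\in x}g(q)$.
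3. Call a scale $s$, and its blocks, *steep* if $K(s)>\lambda^2K(4s)$. For steep $s$, put $\eta(s)=1/\ln^2(e/K(s))$. Let $W=1+\max_q\sum\eta(s)$, summed over steep blocks with $q\in a$.
4. For each block $(a,b)$, call **Refine**$(a,b,\tau)$. Take $\tau=\epsilon\eta(s)/(3W|b|)$ if the block is steep, and $\tau=0$ otherwise.
5. Return as $\hat f(q)$ the total contribution stored at nodes containing $q$.

**Refine**$(x,y,\tau)$. Test the pruning rules
$$\text{(i) }K(d^-)\le\lambda^2K(d^+),\qquad\text{(ii) }K(d^-)\le\frac{\epsilon}{3N},\qquad\text{(iii) }K(d^-)\le\tau g(x).$$
If one holds, store the contribution $|y|K(d^+)$ at $x$. Otherwise split $(x,y)$ and recurse with the same $\tau$.

---

Rule (iii) is of the type used in [3, 4], with the error budget divided among scales. Rule (i) prunes every pair of leaves and every block that is not steep. By Lemma 2.3,
$$1\le\sum_rK(2d(q,r))\le g(q)\le f(q).\tag{2}$$

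**Theorem 3.1.** *Algorithm 1 has relative error $\epsilon$.*

*Proof.* Fix $q$. Each reference point is counted once, with a value no larger than its true one. Rule (i) loses at most $(\lambda^2-1)f(q)=\epsilon f(q)/3$ in total. Rule (ii) loses at most $\epsilon/3\le\epsilon f(q)/3$. Rule (iii) loses at most $|b|\tau f(q)$ in the block $(a,b)$, and these losses sum to at most $\epsilon f(q)/3$ by the choice of $W$. $\square$

The next lemma takes the place of the expansion constant. Queries with small sums need the most refinement, but few of them fit in one region, because they contribute to each other's sums. A related observation underlies the covering lemmas of kernel regression [13].

**Lemma 3.1.** *(Crowding bound) If $\rho_a\le t_j$ and $G>0$, the number of nodes $x\subseteq a$ with $g(x)\le G$ is $O(\theta_jG/k_j)$.*

*Proof.* Let $X$ be the set of these nodes, and choose $q_x\in x$ with $g(q_x)\le G$ for each of them.

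Fix $i\le j$. Call the maximal nodes in $a$ of radius less than $t_i/4$ *cells*. Group together the members of $X$ that lie in the same cell, and put each remaining member in a group of its own. Apart from $a$ itself, the cells and the nodes of $a$ above them are $(t_i/4)$-coarse. By Lemma 2.1, there are $O((t_j/t_i)^D)$ groups.

A cell containing $\mu$ nodes has at least $\mu/2$ points. So if $x$ is in a group of size $\mu$, at least $\mu/2$ points $r$ satisfy $2d(q_x,r)<t_i$. For a group of size one, take $r=q_x$. The Cauchy–Schwarz inequality gives
$$\sum_{x\in X}|\{r:2d(q_x,r)<t_i\}|=\Omega\big(|X|^2(t_i/t_j)^D\big).$$
Summing a geometric series shows that $K(t)\ge(1-1/\lambda)\sum_ik_i\mathbf 1[t<t_i]$. With (2), we obtain
$$|X|G\ge\sum_{x\in X}g(q_x)=\Omega\Big(|X|^2\sum_{i\le j}k_i(t_i/t_j)^D\Big)=\Omega(|X|^2k_j/\theta_j).\qquad\square$$

**Theorem 3.2.** *With constants independent of $K$, Algorithm 1 runs in time*
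$$O\Big(N+N\sum_{j\le J}j^2\Phi_j\Big)=O\Big(N+N\log^3N\cdot\max_{j\le J}\Phi_j\Big).$$

*Proof.* Everything outside **Refine** takes $O(N)$ time, by Lemma 2.2 and a constant number of passes over the tree.

We first show that $W=O(1)$. By continuity at $0$, all sufficiently small scales are not steep. List the steep ones as $s_1<s_2<\cdots$. Then $K(s_{\nu+2})\le K(4s_\nu)<\lambda^{-2}K(s_\nu)$, so $\eta(s_\nu)=O(\nu^{-2})$. Lemma 2.3 now bounds $W$.

It remains to count splits in **Refine**. Fix a steep block $(a,b)$ of scale $s$, and let $n=|b|$. Consider the pairs $(x,y)$ split within it for which $K(d^-)$ has level $j$. Rule (ii) fails, so $j\le J$. Rule (i) fails, so (1) gives
$$s\le d^-\le t_j\le t_{j+1}\le d^+<4s.\tag{3}$$
The pair has size at least $(d^+-d^-)/4\ge\delta_jt_j/4$, so both nodes are $(\delta_jt_j/4)$-coarse. As $\rho_a,\rho_b\le t_j$, there are $O(\delta_j^{-D})$ choices for each node. There are also fewer than $2n$ choices for $y$.

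Since $K(s)\ge k_j$, we have $1/\eta(s)=O(j^2)$. Rule (iii) fails, so
$$1\le g(x)<\lambda k_j/\tau=O(j^2nk_j).\tag{4}$$
Lemma 3.1 leaves $O(j^2n\theta_j)$ choices for $x$. The number of pairs is therefore
$$O\big(\min\{j^2n^2\theta_j,\ j^2n\theta_j\delta_j^{-D},\ \delta_j^{-2D}\}\big).$$
If any such pair exists, (4) shows that the last term is $O(j^2nk_j\delta_j^{-2D})$. The count is thus $O(j^2n\Phi_j)$.

For each $j$, only two scales satisfy (3). By Lemma 2.3, the values of $n$ over their blocks sum to $O(N)$. Summing over $j$ completes the proof. $\square$

## 4 Lower Bounds and the Classification of Kernels

We use an adversary that shortens distances the algorithm has not examined. This device appears in the nearest-neighbor lower bounds of [8]. Here the change must also outweigh what the queries contribute to one another, which limits how many hard queries there can be.

**Lemma 4.1.** *Let $0<u<v\le2u$. Let $1\le m\le n$ be integers with $m+n\le N$, and let $m\le M\le(v/(v-u))^D$. Put*
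$$F=2+nK(v)+2m\int_0^1K(v\xi^{1/D})\,d\xi .$$
*If $\epsilon_0\in(0,1)$ satisfies $(1-\epsilon_0)\,n\,(K(u)-K(v))>4\epsilon_0F$, then every deterministic algorithm with relative error $\epsilon_0$ takes time $\Omega(Nm\min(n,M)/n)$.*

*Proof.* Define $Y=\{y_1,\dots,y_m\}$ and $Z=\{z_1,\dots,z_n\}$ with
$$d(y_i,y_l)=v\Big(\frac{|i-l|}m\Big)^{1/D},\qquad d(z_i,z_l)=v\Big(\frac{|i-l|}n\Big)^{1/D},\qquad d(y_i,z_l)=v.$$
The dataset has $\lfloor N/(m+n)\rfloor\ge N/(4n)$ copies of $Y\cup Z$ as components, and singleton components make up the remaining points. Points in the $i$th and $l$th components, $i\ne l$, are at distance $H|i-l|$. Here $H\ge v$ is large enough that $NK(H)\le1$. This defines a metric, and $f(y)\le F$ for every $y$ in a copy of $Y$.

To check packing, take a subset with diameter at most $\rho$ and distances greater than $\sigma$, where $\sigma\le\rho$. It has at most $(\min(\rho,v)/\sigma)^D+1$ points in each copy of $Y$ or $Z$.

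- If $\rho<H$, it meets one component and has at most $4(\rho/\sigma)^D$ points.
- If $\sigma\ge v$, it has at most one point per component, hence at most $\rho/\sigma+1$ points.
- Otherwise it has at most $(2\rho/H)\cdot4(v/\sigma)^D\le8(\rho/\sigma)^D$ points.

Fix a cover tree and run the algorithm. Consider a point $y\in Y$ in one copy. Let $S$ contain the points of that copy's $Z$ whose distance to $y$ was evaluated, together with those that lie in some $C_i$ with $2^i\ge u$. There are at most $2^D+1$ of the latter.

Suppose that $|S|\le\min(n,M)/6$. Change only the distances from $y$ to this copy of $Z$, setting
$$d'(y,z)=\max\{u,\ v-d(z,S)\},\qquad d(z,\emptyset)=\infty.$$
This function is 1-Lipschitz in $z$ and takes values in $[u,v]$. Also $v\le2u$, and points of $Y$ are at least $vm^{-1/D}\ge v-u$ apart. Hence $d'$ is a metric, and the packing argument applies to it unchanged. Covering persists because no distance grew. Separation persists because a changed distance is at least $u$ and involves a point outside every $C_i$ with $2^i\ge u$.

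The algorithm sees the same tree and the same answers under $d'$, so it returns the same $\hat f(y)$. Each point of $S$ is closer than $v-u$ to at most $2n/M+1\le3n/\min(n,M)$ points of $Z$. Thus at least $n/2$ points have $d'(y,z)=u$, and the new sum satisfies
$$f'(y)\ge f(y)+n(K(u)-K(v))/2.$$
By hypothesis, $(1-\epsilon_0)f'(y)>(1+\epsilon_0)f(y)$. The output is then wrong on one of the two inputs.

Each $y$ therefore requires more than $\min(n,M)/6-2^D-1$ evaluations. Sum over all $y$. The subtracted terms total $O(N)$ and are absorbed by the $\Omega(N)$ time needed to write the output. $\square$

**Theorem 4.1.** *For each $\epsilon\in(0,1)$ there is $\epsilon_0>0$, depending only on $\epsilon$, such that every deterministic algorithm with relative error $\epsilon_0$ takes time*
$$\Omega\Big(N+N\max_{j\le J}\Phi_j\Big).$$
*The constant is independent of $K$.*

*Proof.* Let $N\ge2$ and $j\le J$. If $\delta_j=1/2$, then $\Phi_j\le2^D$ and there is nothing to prove. Otherwise let $M=\min(\delta_j^{-D},N)$. Choose $u<t_j$ and $v>t_{j+1}$ close enough to these values that $v\le2u$ and $(v/(v-u))^D\ge M$. Then $K(u)-K(v)\ge(1-1/\lambda)k_j$. Set
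$$n=\min\big\{\lfloor N/2\rfloor,\ \lceil\max(M,1/k_j)\rceil\big\},\qquad m=\lceil\min(\theta_jn,M)/2\rceil.$$
We have $m\le\max\{1,\min(\theta_jn,M)\}$, so these parameters are admissible in Lemma 4.1. Since $j\le J$, we also have $nk_j\ge\epsilon/(9\lambda)$.

The inequality $K(t)\le k_j+\lambda\sum_{i\le j}k_i\mathbf 1[t\le t_i]$ bounds the integral in $F$ by $(1+\lambda)k_j/\theta_j$. Moreover, $mk_j/\theta_j\le\max\{1/(\lambda-1),nk_j\}$. Thus $F\le C_\epsilon nk_j$ for a constant $C_\epsilon$ depending only on $\epsilon$. Lemma 4.1 therefore applies for a suitable $\epsilon_0$.

Finally,
$$\frac{m\min(n,M)}n\ge\frac12\min\{\theta_jn,\ \theta_jM,\ M^2/n\}.$$
We have $\theta_jM\ge\Phi_j$ and $n\ge M/3$, which handles the first two terms. If $M=N$, the third is at least $N\ge\Phi_j$. If $M=\delta_j^{-D}$, it is at least $\min(M,k_jM^2)/2\ge\Phi_j/2$. $\square$

For the rest of this section the kernel is fixed, and constants may depend on it.

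### 4.1 Linear Time in Every Dimension

**Definition 4.1.** *A kernel is **gentle** if, for every $\epsilon\in(0,1)$, all $\delta_j$ are positive and $\log(1/\delta_j)=o(j)$.*

**Corollary 4.1.** *If $K$ is gentle, Algorithm 1 takes $O(N)$ time for all $A$, $D$ and $\epsilon$. Otherwise there are $\epsilon_0,p>0$ such that, for every $D>p$, deterministic relative error $\epsilon_0$ requires $\Omega(N^{2-p/D})$ time for infinitely many $N$.*

*Proof.* If $K$ is gentle, $\sum_jj^2k_j\delta_j^{-2D}$ converges and Theorem 3.2 applies.

Otherwise fix an $\epsilon$ for which the condition fails. If some $\delta_j=0$, then $\Phi_j=\theta_jN$ and Theorem 4.1 gives $\Omega(N^2)$. If not, there is $p>0$ with $\delta_j\le k_j^{1/p}$ for infinitely many $j$. For each such $j$, take $N=\lceil k_j^{-D/p}\rceil$. Then $k_j\ge N^{-p/D}\ge1/N$, so $j\le J$. Also $\delta_j^{-D}\ge N/2$. Hence $\Phi_j=\Omega(k_jN)=\Omega(N^{1-p/D})$, and Theorem 4.1 applies. $\square$

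For $\alpha>0$, the kernels $\exp(-t^\alpha)$ have $\delta_j=\Theta(1/j)$, and the kernels $(1+t^2)^{-\alpha}$ have $\delta_j=\Theta(1)$. The bump kernel, equal to $\exp(-t^2/(1-t^2))$ on $[0,1)$ and zero beyond, has $\delta_j=\Theta(1/j^2)$. All of these are gentle.

### 4.2 Compactly Supported Kernels

For the usual compact kernels, both the logarithmic gap and the change of tolerance can be removed.

**Theorem 4.2.** *Let $K$ be continuous and zero on $[1,\infty)$, with $K(t)\sim c(1-t)^p$ as $t\uparrow1$ for some $c,p>0$. For every $\epsilon\in(0,1)$, the deterministic complexity of relative error $\epsilon$ is $\Theta(N+N^{2-p/D})$, and Algorithm 1 attains it.*

*Proof.* By continuity, $K(t_j)=k_j$. So the $t_j$ increase strictly and $1-t_j\sim(k_j/c)^{1/p}$, which gives $\delta_j=\Theta(k_j^{1/p})$. There are finitely many steep scales, so $K(s)$ and $\eta(s)$ are $\Omega(1)$ on them.

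Fix a steep block with $|a|=m$ and $|b|=n$. By (2) and $\rho_a\le s/4$, every node $x\subseteq a$ has $g(x)\ge mK(s)=\Omega(m)$. If a pair $(x,y)$ of level $j$ is split, the failure of rule (iii) gives $k_j=\Omega(m/n)$. In particular, $m=O(n)$.

By (3), $y$ is then $\sigma$-coarse for some $\sigma=\Omega((m/n)^{1/p})$ that does not depend on $j$. There are fewer than $2m$ choices for $x$. Over all levels together, the number of splits in the block is therefore
$$O\big(m\min\{n,(n/m)^{D/p}\}\big).$$
If $p\ge D$, this is $O(n)$. If $p<D$, the minimum is at most the weighted geometric mean $n^{1-p/D}\cdot(n/m)$, which gives $O(nN^{1-p/D})$. The values of $n$ over all steep blocks sum to $O(N)$. This proves the upper bound.

For the lower bound we may assume $p<D$. In Lemma 4.1, take
$$m=\lfloor\beta N^{1-p/D}\rfloor,\qquad n=M=N-m,\qquad v=1,\qquad u=1-n^{-1/D}.$$
Then $F\le2+2m$, while $n(K(u)-K(v))\sim cN^{1-p/D}$. For a small constant $\beta>0$ and all large $N$, the lemma applies with $\epsilon_0=\epsilon$ and gives $\Omega(Nm)$. $\square$

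Thus $(1-t^2)_+^p$ can be summed in deterministic linear time exactly when $p\ge D$.

### 4.3 Bichromatic Kernel Summation

Now let $\mathcal Q$ and $\mathcal R$ be separate $(A,D)$-packed sets. Queries no longer contribute to each other's sums, and the intermediate exponents disappear.

**Corollary 4.2.** *Fix $\epsilon$. If $\inf_j\delta_j>0$, bichromatic summation with relative error $\epsilon$ takes $O(N)$ deterministic time. Otherwise some relative error $\epsilon_0>0$ requires $\Omega(N^2)$ deterministic time, even when both expansion constants are at most $3$ and the two cover trees have the same shape and scales.*

*Proof.* In the first case, apply Lemma 2.2 with $(1+\gamma)/(1-\gamma)<1+\inf_j\delta_j$. By (1), every final pair satisfies rule (i) and can be pruned.

In the second case, let $N\ge2$ and choose $j$ with $\delta_j<1/N$. Choose $u<t_j$ and $v>t_{j+1}$ with $v/(v-u)\ge N$. Let $\mathcal Q=Y$ and $\mathcal R=Z$ be as in Lemma 4.1, with dimension $1$ and $m=n=M=N$. The two sets are isometric and consist of equally spaced collinear points, so their expansion constants are at most $3$.

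Here $f(y)\le Nk_j$. If at most $N/6$ distances from $y$ to $Z$ are evaluated, let $S$ consist of those points of $Z$. The modification in Lemma 4.1 raises $f(y)$ by at least $(1-1/\lambda)Nk_j/2$ and changes no distance within either set. For small $\epsilon_0$, every query therefore needs more than $N/6$ evaluations. $\square$

The first half is the standard argument with well-separated pairs. In the second half, the degree of bichromaticity of [1] equals $1$. The Gaussian falls in this half, so the constant in Corollary 4.1 of [1] cannot be bounded in terms of the kernel, the tolerance, the expansion constants and the degree of bichromaticity alone.

## 5 Runtime Analysis of Randomized Kernel Summation

We return to $\mathcal Q=\mathcal R$. A randomized algorithm has relative error $\epsilon$ if each individual output meets the error bound with probability at least $0.9$.

**Theorem 5.1.** *Every kernel can be summed by a randomized algorithm with relative error $\epsilon$ in $O(N\log N/\log\log N)$ time, with a constant independent of $K$. For a fixed compactly supported kernel, $O(N)$ time suffices.*

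*Proof.* Let $\Lambda\ge2$ and $\ell=\lceil80/\epsilon^2\rceil$. Count diagonal blocks exactly. Discard the blocks with $K(s)\le\epsilon/(2N)$, which loses at most $\epsilon f(q)/2$. Call a remaining scale *abrupt* if $K(s)>\Lambda K(4s)$. The kernel drops by a factor $\Lambda$ over every two abrupt scales, so there are $O(1+\log N/\log\Lambda)$ of them. Storing the leaves in tree order lets us sample uniformly from any node in constant time.

*Abrupt blocks.* Let $f_b(q)$ be the part of $f(q)$ due to $b$. Each $q\in a$ estimates it from $\lceil\ell|b|/|a|\rceil$ independent uniform samples of $b$. The estimate is unbiased, with variance at most $|a|K(s)f_b(q)/\ell$. Since $a$ has diameter at most $s$, we have $|a|K(s)\le f(q)$. These variances therefore sum to at most $f(q)^2/\ell$. A block costs $O(|a|+\ell|b|)$, so each abrupt scale costs $O(N)$ by Lemma 2.3.

*Other blocks.* Give $(a,b)$ the weight $|b|K(s)$. The total weight $\omega(q)$ of such blocks with $q\in a$ is at most $\Lambda f(q)$. If $\omega(q)>0$, choose one of them in proportion to its weight, and then choose $r\in b$ uniformly. The value $\omega(q)K(d(q,r))/K(s)$ lies in $[0,\omega(q)]$ and is an unbiased estimate of their contribution. The mean of $\lceil\ell\Lambda\rceil$ independent values has variance at most $f(q)^2/\ell$.

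We produce these samples for all queries by weighted reservoir sampling [14] down the tree. A node copies its parent's samples and total weight. For each block of which it is the query node, it adds the block's weight to the total. It then replaces each sample independently by a fresh one from that block, with probability equal to the block's share of the new total. At every leaf the samples are independent and correctly distributed. This costs $O(\Lambda N)$.

The total variance is at most $2f(q)^2/\ell$. By Chebyshev's inequality, the sampling error exceeds $\epsilon f(q)/2$ with probability at most $0.1$. The time is $O(N\Lambda+N\log N/\log\Lambda)$, and we take $\Lambda=2+\sqrt{\log N}$. For compact support take $\Lambda=2$, since only finitely many scales can then be abrupt. $\square$

**Theorem 5.2.** *There is a continuous kernel for which every randomized algorithm with relative error $1/2$ takes expected time $\Omega(N\log N/\log\log N)$, already for $D=1$.*

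*Proof.* Let $T_1=1$ and $T_j=2(2j+1)!\,(T_{j-1}+1)$. Let $K=1$ on $[0,1]$ and $K=1/j!$ on $[T_{j-1}+1,T_j]$ for $j\ge2$, with linear interpolation in between.

Let $L$ be the largest integer with $(2L+1)!\le N$, so that $L=\Theta(\log N/\log\log N)$. For $L<j\le2L$, let $Y_j$ consist of $m=\lfloor N/(2L)\rfloor$ collinear points with spacing $T_{j-1}+1$. Since $(2j+1)!>N$, its diameter is at most $T_j/2$. The remaining points, at least $N/2$ of them, form a collinear set $Z$ with unit spacing. Each point of $Y_j$ is at distance $T_j+1$ from all points of $Z$ and of $Y_i$ for $i<j$.

We claim that this is an $(8,1)$-packed metric, and that it remains so if any distances between $Y_j$ and $Z$ are lowered to $T_j$. Consider a triangle not contained in one of the sets, and let $Y_j$ be the highest set it meets. Two of its sides lie in $\{T_j,T_j+1\}$ and the third lies in $[1,T_j+1]$. The triangle inequality follows.

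For packing, take a subset with diameter at most $\rho$ and distances greater than $\sigma$, where $\sigma\le\rho$. It has at most $2\rho/\sigma$ points in any one set. If it meets several sets, each $Y_j$ it meets has $T_j\le\rho$. The sets $Y_j$ with $T_j+1\le\sigma$ contribute at most one point together. Each other $Y_j$ contributes at most $T_j/(2\sigma)+1\le2T_j/\sigma$, and these terms sum to at most $4\rho/\sigma$. Including $Z$, the total is at most $7\rho/\sigma$, which proves the claim.

Fix a cover tree for the original metric. It remains valid after lowering, because $T_j$ is a multiple of $3$ and so no power of two lies in $[T_j,T_j+1)$.

For $y\in Y_j$, using $(j+1)!\le N$, we have
$$f(y)\le1+\frac m{j!}+\frac N{(j+1)!}\le\frac{3N}{L\,j!}.$$
Take $N$ large, and lower the distances from $y$ to a uniformly random set $S\subseteq Z$ of size $\lceil10N/L\rceil$. The new sum exceeds $3f(y)$, so no output is acceptable for both metrics.

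Run the algorithm on both metrics with the same random choices. The runs must differ with probability at least $0.8$. They can differ only if the run on the original metric evaluates $d(y,z)$ for some $z\in S$. That run is independent of $S$, and each $z$ lies in $S$ with probability $O(1/L)$. It therefore evaluates $\Omega(L)$ distances from $y$ to $Z$ in expectation. Summing over the $Lm=\Omega(N)$ choices of $y$ gives $\Omega(NL)$. $\square$

## 6 Conclusions

When only the intrinsic dimension is bounded, the cost of relative-error summation depends on how abruptly the kernel falls and on the height at which it does so. Gentle kernels, including the Gaussian, allow deterministic linear time in the monochromatic case with no assumption on expansion or diameter. Kernels that vanish to finite order allow it exactly when that order is at least the dimension. Sampling restores linear time for those kernels, although not for all kernels.

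Our general upper and lower bounds still differ by a factor $\log^3N$ and in the error tolerance. The monochromatic analysis also uses the term $r=q$, so it does not cover singular kernels or leave-one-out sums.
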